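# Mixed Anti-windup Gains and Oscillations in Resource Sharing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stable first-order agents that are coupled through an M-matrix and subject to constant disturbances and incrementally sector-bounded input nonlinearities. Each agent uses an anti-windup PI controller whose integral time exceeds the agent's time constant. Global asymptotic stability is known under an additional upper bound on the anti-windup gains. We determine when this bound can be dropped. A set of nonlinearities gives global asymptotic stability for all such networks and all positive anti-windup gains if and only if its members are all linear or all unit-slope saturations. For every other set, for instance tanh alone or the deadzone alone, we construct a network with a nonconstant periodic solution. This network mixes two tunings, each of which is globally stabilizing when all agents use it. We also give a one-parameter family of local tuning rules that covers the whole sector class and permits arbitrarily large anti-windup gains.

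## 1 Introduction

This paper concerns agents that compete for a common resource, such as buildings drawing hot water from a district heating grid. Agner et al. [1] model them by

$$\dot x=-Ax+Bf(u)+w. \tag{1}$$

Here $x_i$ is the control error of agent $i$, $A=\operatorname{diag}(a_i)$, the M-matrix $B$ describes the competition, and $w$ is constant. Agent $i$ has an input nonlinearity $f_i$ and chooses proportional, integral and anti-windup gains $p_i,r_i,s_i$.

In [1], global asymptotic stability was proved for all nonlinearities with slopes in $[0,1]$, under the rules $r_i<a_ip_i$ and $p_is_i<1$. In [2], the same rules were shown to suffice for saturated agents with a nonlinear interconnection. The first rule already appears in the linear analysis of [3]. The role of the second is less clear: no linearization of the loop needs it, and the simulation in [1] behaves well with $p_is_i=5$. We therefore ask: *for which input nonlinearities may the agents choose their anti-windup gains freely?*

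Keeping the first rule, we show that this holds for all networks only if the nonlinearities are all linear or all exact unit-slope saturations. Rounding the corners of a saturation, however slightly, makes some network oscillate. The cause is disagreement between the agents. When $A=aI$, the loop is stable if all $p_is_i\le1$, and also if all $p_is_i\ge1$, but it can oscillate when the two choices are mixed.

The oscillating networks are multivariable counterexamples of the type sought for the Kalman conjecture. Such examples go back to [4]. In [5], a destabilizing nonlinearity is designed for a given linear system. Here the nonlinearity is prescribed, and we design the coupling. An actual construction is needed, since failure of a multiplier test does not imply instability [6]. Our stability proofs use Zames–Falb multipliers [7], the idea of one multiplier shared by all agents (as in [8]), and Sontag's small-gain principle for oscillation amplitudes [9].

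Section 2 gives the problem data, Section 3 the results, and Section 4 an example. Sections 5–7 contain the proofs, and Section 8 concludes.

*Notation:* We write $\xi^\pm=\max(\pm\xi,0)$ and $[\xi]_\Delta=\min(\max(\xi,-\Delta),\Delta)$, applied pointwise to functions. The imaginary unit is $\mathrm j$ and the Laplace variable is $\lambda$. The constant $C$ may change from line to line.

## 2 Problem Data and Considered Controller

With $h_i(u)=u-f_i(u)$, the controller of [1] is

$$\dot z_i=x_i+s_ih_i(u_i),\qquad u_i=-p_ix_i-r_iz_i. \tag{2}$$

Let $P=\operatorname{diag}(p_i)$, and define the integral and anti-windup rates

$$c_i=r_i/p_i,\qquad k_i=r_is_i.$$

The rules of [1] then read $k_i<c_i<a_i$.

**Assumption 1.** Each $f_i:\mathbb R\to\mathbb R$ is *admissible*: it is non-decreasing and 1-Lipschitz, with $f_i(0)=0$.

**Assumption 2.** The numbers $a_i,p_i,r_i,s_i$ are positive, $c_i<a_i$, and $w$ is constant. The matrix $B$ is an M-matrix, meaning that its off-diagonal entries are non-positive and its eigenvalues have positive real part.

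**Definition 1.** An admissible $f$ is a *saturation* if $f(u)=\min(\max(u-u^*,\ell_-),\ell_+)$ for some $u^*\in\mathbb R$ and $-\infty\le\ell_-\le\ell_+\le\infty$.

A saturation may thus be asymmetric or one-sided, but its slope between the limits is exactly one. We use two known results.

**Proposition 1** ([10, Section 2.5]). *If $B$ is an M-matrix, then $B^{-1}\ge0$ entrywise, and $QPB+B^\top PQ\succ0$ for some positive diagonal $Q$. If $M\ge0$ has spectral radius less than one and $D_1,D_2$ are positive diagonal, then $D_1(I-M)D_2$ is an M-matrix.*

**Proposition 2** ([1, Theorem 1]). *Under Assumptions 1 and 2, the loop (1)–(2) has a unique equilibrium.*

With $v=f(u)$, the controller equations give

$$\dot u_i+k_ih_i(u_i)=-p_i(\dot x_i+c_ix_i), \tag{3}$$

$$\dot z_i=-k_iz_i+(1-p_is_i)x_i-s_iv_i. \tag{4}$$

By (1) and (4), $(x,z)$ is the state of a Hurwitz linear system driven by $v$ and $w$.

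## 3 Main Results

We begin with tuning rules that work for every admissible nonlinearity.

**Assumption 3.** There is a $\kappa>0$ such that every agent satisfies at least one of the following:

- (a) $\kappa\le a_i$ and $\min(c_i,\kappa)\le k_i\le\max(c_i,\kappa)$;
- (b) $a_i\le\kappa\le k_i$.

**Theorem 1 (Global Asymptotic Stability).** *Under Assumptions 1–3, the equilibrium of (1)–(2) is globally asymptotically stable.*

**Remark 1.** Once $\kappa$ is agreed on, the rule is local. It holds in each of these cases:

- all $p_is_i\le1$, with $\kappa=\min_ik_i$, which contains [1, Theorem 2];
- all $k_i$ are equal, with $\kappa=k_1$;
- $\min_ik_i\ge\max_ia_i$, with $\kappa=\max_ia_i$;
- $A=aI$ and all $p_is_i\ge1$, with $\kappa=a$.

Our central result shows what can happen without such an agreement.

**Theorem 2 (Existence of Oscillations).** *Let $f^{\rm a}$ and $f^{\rm b}$ be admissible, possibly equal. Suppose that $f^{\rm a}$ is not linear and $f^{\rm b}$ is not a saturation. For every sufficiently small $\delta>0$, there is a loop (1)–(2) satisfying Assumption 2, with*

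$$A=P=I,\qquad f_i\in\{f^{\rm a},f^{\rm b}\},\qquad (c_i,k_i)\in\{(1-\delta^2,\delta^2),\ (\delta^2,1)\},$$

*that has a nonconstant periodic solution.*

**Remark 2.** We call these tunings *low* and *high*, respectively. The low tuning satisfies the rules of [1]. By Theorem 1, the same network becomes globally asymptotically stable if all agents adopt the low tuning, or if all adopt the high tuning. By Lemma 6 below, every linearization of the oscillating loop is Hurwitz. We do not bound the size of the network or claim that the periodic solution is attracting.

The two exceptions in Theorem 2 cannot be removed, and this answers our question.

**Theorem 3 (Classification of Nonlinearities).** *For a set $\mathcal F$ of admissible functions, the following are equivalent.*

1. *Every loop (1)–(2), of any size, that satisfies Assumption 2 and has all $f_i\in\mathcal F$ is globally asymptotically stable.*
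2. *No such loop has a nonconstant periodic solution.*
3. *All members of $\mathcal F$ are linear, or all members of $\mathcal F$ are saturations.*

**Remark 3.** With $\operatorname{sat}(u)=[u]_1$, the anti-windup gains are free for $\{\operatorname{sat}\}$ and for $\{u/2\}$. They are not free for the union of these sets, nor for $\{\tanh\}$, $\{u-\operatorname{sat}(u)\}$ or $\{\tfrac12\operatorname{sat}\}$.

## 4 Example

Consider the ten buildings of [1, Section 4] at a constant outdoor temperature. After division by the heat capacities, the data are $a_i=0.0835$, $p_i=2.5$, $r_i=0.2$ and $s_i=2$, and $B$ is a strictly diagonally dominant M-matrix. Assumption 2 holds because $c_i=0.08$. Since $p_is_i=5$, the stability theorem of [1] does not cover this tuning.

Theorem 1 covers it with $\kappa=0.0835$. Stability persists if each building chooses its own $s_i\ge0.4$ and has its own admissible valve characteristic. With exactly saturating valves, Theorem 3 allows all $s_i>0$.

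## 5 Proof of Global Asymptotic Stability

In this section signals start at $t=-1$, and transfer functions act causally from rest. We need a finite-horizon form of the Zames–Falb inequality, proved in the appendix.

**Lemma 1.** *Let $f$ be admissible, let $u$ be locally Lipschitz with $u(-1)=0$, and put $v=f(u)$ and $h=u-v$. Let $0<\gamma\le\min(\kappa,\sigma)$ and $W=(\lambda+\gamma)/(\lambda+\kappa)$. Then, for all $T\ge-1$,*

$$\int_{-1}^T (Wv)\Big(\frac{\lambda+\gamma}{\lambda+\sigma}h\Big)dt\ge0,\qquad \int_{-1}^T (Wv)(\dot h+\gamma h)\,dt\ge0.$$

**Proof of Theorem 1.** Measure all signals from their equilibrium values. The shifted nonlinearities are still admissible. Let $e_0$ be the norm of the initial state. Extend $u$ to $[-1,0]$ by $u(t)=(1+t)u(0)$, and extend $v$ and $h$ accordingly. Define

$$E_i=\frac{\lambda+a_i}{\lambda+c_i}(\dot u_i+k_ih_i),\qquad e=E+PBv.$$

By (1) and (3), for $t>0$ the signal $e_i$ is a decaying exponential with rate $c_i$ and amplitude at most $Ce_0$. Hence $\|e\|_{L^2(-1,\infty)}\le Ce_0$.

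Take $\gamma=\min(\kappa,c_1,\dots,c_n)$ in the definition of $W$. Dropping the index $i$ and using $u=v+h$, we have

$$WE=\Big(\lambda+\frac{(a-c)\lambda}{\lambda+c}\Big)Wv+(\lambda+\gamma)\Big(1+\frac{g_1}{\lambda+c}+\frac{g_2}{\lambda+\kappa}\Big)h, \tag{5}$$

where, for $\kappa\ne c$,

$$g_1=\frac{(a-c)(k-c)}{\kappa-c},\qquad g_2=\frac{(a-\kappa)(\kappa-k)}{\kappa-c}.$$

Both are non-negative by Assumption 3. If $\kappa=c$, that assumption forces $k=c$, and (5) holds with $g_1=a-c$ and $g_2=0$.

Multiply (5) by $Wv$ and integrate over $[-1,T]$. The first term contributes a non-negative amount because $\lambda$ and $\lambda/(\lambda+c)$ are passive. So does the second, by Lemma 1. The scalar filter $W$ commutes with $PB$. With $Q$ from Proposition 1, we therefore obtain

$$\int_{-1}^T(Wv)^\top QPB\,(Wv)\,dt\le\int_{-1}^T(Wv)^\top Q\,(We)\,dt.$$

Thus $\|Wv\|_{L^2(-1,T)}\le Ce_0$ uniformly in $T$. Since $W^{-1}$ is stable and proper, $\|v\|_{L^2}\le Ce_0$. By (1) and (4), the state is bounded by $Ce_0$ and tends to zero. ∎

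## 6 Proof of Existence of Oscillations

We send a waveform with two harmonics around a loop. To first order, a nonlinear low agent exchanges energy between the harmonics while conserving the $L^2$ norm of the waveform. A nonlinear high agent conserves the $L^2$ norm of its derivative instead. In series, they can amplify both harmonics. Agents that are not saturations then restore the shape of the waveform with arbitrarily small loss.

Rescaling time multiplies $A,B,w,c_i,k_i$ by a common factor. We may therefore take $p=1$, $a=1/\delta$ and

$$(c,k,\alpha)=(1/\delta-\delta,\ \delta,\ 1)\quad\text{(low)},\qquad (c,k,\alpha)=(\delta,\ 1/\delta,\ \delta^2)\quad\text{(high)},$$

where $\alpha$ is a normalizing constant.

### Units and circuits

Let $\mathcal C$ be the space of real continuous $2\pi$-periodic functions, with the supremum norm $\|\cdot\|$. Write $\langle g\rangle$ for the mean and $\hat g(m)=\langle ge^{-\mathrm jmt}\rangle$.

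For $c\ge0$, let $\mathcal I_c$ remove the mean and multiply $\hat g(m)$ by $1/(\mathrm jm+c)$ for $m\ne0$. Its convolution kernel with respect to $dt/2\pi$ has mean zero and decreases by $2\pi$ over $(0,2\pi)$. Hence $\|\mathcal I_cg\|\le2\pi\langle|g|\rangle$. Also, $\mathcal I_c\to\mathcal I_0$ in operator norm as $c\to0$.

A *unit* consists of an admissible $f$, one of the two tunings, a step $\epsilon>0$, a scale $\rho>0$ and an offset $\sigma\in\mathbb R$. It relates an input $y\in\mathcal C$ to an output $y^{\rm out}$ through a periodic solution of

$$\epsilon\alpha\dot u+F(u)=\sigma+\rho y-\epsilon N(u),\qquad y^{\rm out}=\frac{f(u)-\langle f(u)\rangle}{\rho}, \tag{6}$$

where

$$F(u)=f(u)+\epsilon\alpha\big(kh(u)+(a-c)u\big),\qquad N(u)=\alpha(a-c)\,\mathcal I_c\big(kh(u)-cu\big).$$

Explicitly,

$$N(u)=\begin{cases}\mathcal I_c\big(\delta^2h(u)-(1-\delta^2)u\big)&\text{(low)},\\[2pt] (1-\delta^2)\,\mathcal I_\delta\big(h(u)-\delta^2u\big)&\text{(high)}.\end{cases} \tag{7}$$

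For both tunings $F-f$ is increasing, and

$$|F(u)-f(u)|\le2\epsilon\delta|u|,\qquad \|N(u)\|\le4\pi\langle|u|\rangle. \tag{8}$$

A *circuit* is a finite set of units with inputs

$$y_i(t)=\sum_{l,\tau}\mu_{il\tau}\,y_l^{\rm out}(t-\tau),\qquad \mu_{il\tau}\ge0,$$

where $\tau$ runs over the multiples of $2\pi/n_0$ modulo $2\pi$, for some integer $n_0$. We require $\sum_{l,\tau}\mu_{il\tau}\le1$ for all $i$, with strict inequality for at least one unit on every directed cycle.

**Lemma 2.** *A nonconstant solution of a circuit gives a nonconstant periodic solution of a loop (1)–(2) that satisfies Assumption 2 and has the same nonlinearities and tunings.*

Lemmas 2 and 3 are proved in the appendix. To find a solution, we first replace the differential equation in (6) by the truncated equation

$$\epsilon\alpha\dot u+F(u)=Y,\qquad Y=\sigma+[\rho y-\epsilon N(u)]_\Delta, \tag{9}$$

with $\Delta>0$. Evaluating it at the extrema of $u$ gives

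$$\min Y\le F(u)\le\max Y. \tag{10}$$

For nonconstant $f$, put $J=(\inf f,\sup f)$ and

$$\phi(\xi)=\{h(u):f(u)=\xi\},\qquad \xi\in J.$$

This graph is non-decreasing and locally bounded. Outside a countable set, it is single-valued and continuous. It is constant exactly when $f$ is a saturation.

Our waveform is

$$y^*=y_1^*+y_2^*,\qquad y_1^*=2\cos t,\qquad y_2^*=\pm\sin2t.$$

We use two kinds of unit. An *interior unit* has $[\sigma-\Delta,\sigma+\Delta]\subset J$. A *boundary unit* is used only when $\phi(\xi)=\phi_0+\phi_1\xi$ on $J$ and $\bar f=\sup f<\infty$. In that case, with $\bar u=\phi_0+(1+\phi_1)\bar f$ and $g=(u-\bar u)^+$,

$$u=\phi_0+(1+\phi_1)f(u)+g\qquad\text{whenever }f(u)>\inf f. \tag{11}$$

A boundary unit has $\Delta=3\rho\|y^*\|$, with $\rho$ so small that $\bar f-3\Delta\in J$. Its offset is

$$\sigma=\bar f-\rho\max y^*+[1-\langle g\rangle]_\Delta. \tag{12}$$

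This offset depends on the solution, but it is constant in time.

**Lemma 3.** *Consider periodic solutions of (9) for an interior or boundary unit with either tuning.*

*(i) There is a $C$ such that the following holds for all sufficiently small $\epsilon,\delta$ and all inputs. An interior unit has $\|u\|\le C$. A boundary unit has $u\ge-C$, $f(u)>\inf f$ and $\langle|u|\rangle\le C$. If also $\|\rho y\|\le\Delta/2$, the truncation in (9) is inactive. For interior units, $C$ and the smallness thresholds depend only on $f$, $\Delta$ and a compact subinterval of $J$ containing $[\sigma-\Delta,\sigma+\Delta]$.*

*(ii) Along a sequence of such solutions with $\delta\to0$, $\epsilon\alpha\to0$ and $Y\to Y_0$ in $\mathcal C$, we have $F(u)\to Y_0$ in $\mathcal C$. If $Y_0\le\sup f$, then also $f(u)\to Y_0$ in $\mathcal C$.*

### Amplification

If $f^{\rm a}$ is bounded below but not above, we replace both $f^{\rm a}$ and $f^{\rm b}$ by their reflections $-f(-u)$. This only changes the signs of $x,z,w$.

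**Lemma 4.** *There are a sign in $y^*$, numbers $\epsilon>0$, $G>1$, $\Lambda<\infty$, and a series connection of two units with nonlinearity $f^{\rm a}$ with the following property. For all sufficiently small $\delta$ and all inputs with $\|y-y^*\|\le\epsilon^2$, every solution has inactive truncations in (9). Its output $\psi$ is $\Lambda$-Lipschitz and satisfies*

$$|\hat\psi(m)|\ge G^2|\hat y^*(m)|,\qquad m=1,2. \tag{13}$$

**Proof.** We first choose a unit with $\Delta=3\rho\|y^*\|$ and a number $\vartheta>0$ such that, for either tuning,

$$\|y^{\rm out}-y^*\|\to0,\qquad \langle u\dot y_m^*\rangle\to(-1)^m\rho\vartheta,\qquad \langle h(u)\dot y_m^*\rangle\to(-1)^m\rho\vartheta \tag{14}$$

along every sequence of solutions with $\epsilon,\delta,\|y-y^*\|\to0$. Since $\langle y^*\dot y_m^*\rangle=0$, the first limit makes the other two equivalent. By Lemma 3(i), the truncation is eventually inactive.

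*Case 1: $\phi$ is not affine.* Start with the plus sign in $y^*$. We claim that some interior choice of $\sigma,\rho$ gives

$$\langle\nu\dot y_2^*\rangle\ne0,\qquad \nu=\phi(\sigma+\rho y^*).$$

Otherwise, take any $\chi\in C_c^\infty(J)$ and put $H(\xi)=\int\chi(\sigma)\phi(\sigma+\xi)\,d\sigma$, which is smooth near zero. Since $\langle\dot y_2^*\rangle=\langle y^*\dot y_2^*\rangle=0$ and $\langle(y^*)^2\dot y_2^*\rangle=2$, for small $\rho$ we would have

$$0=\langle H(\rho y^*)\dot y_2^*\rangle=H''(0)\rho^2+O(\rho^3).$$

Then $\phi''=0$ as a distribution, which is a contradiction.

Changing the sign in $y^*$ amounts to reversing time, and so changes the sign of $\langle\nu\dot y_2^*\rangle$. We may thus arrange $\rho\vartheta:=\langle\nu\dot y_2^*\rangle>0$. As $\nu\dot y^*$ is the derivative of a periodic Lipschitz function, $\langle\nu\dot y_1^*\rangle=-\rho\vartheta$.

Lemma 3 gives $f(u)\to\sigma+\rho y^*$ uniformly. Since $y^*$ takes each value finitely often per period, $h(u)\to\nu$ boundedly and almost everywhere. This proves (14).

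*Case 2: $\phi$ is affine.* Since $f^{\rm a}$ is not linear, $J\ne\mathbb R$. By our reflection, $\bar f<\infty$. Use a boundary unit and the plus sign. Then $y^*$ has the unique maximizer $t^*=\pi/6$, and $\dot y_m^*(t^*)=(-1)^m$.

Consider a subsequence on which the last term of (12) converges to some $\chi_0$. By Lemma 3(ii),

$$F(u)\to Y_0=\bar f+\chi_0-\rho(\max y^*-y^*).$$

If $\chi_0<0$, then eventually $F(u)<F(\bar u)$, so $g=0$. The last term of (12) is then positive, a contradiction. If $\chi_0>0$, then eventually $F(u)-f(u)\ge\chi_0/2$ on a fixed interval. This contradicts (8) and $\langle|u|\rangle\le C$.

Hence $\chi_0=0$, $\langle g\rangle\to1$ and $f(u)\to Y_0$. Moreover, $g$ eventually vanishes outside any given neighborhood of $t^*$. So $\langle g\dot y_m^*\rangle\to(-1)^m$, and (11) gives (14) with $\vartheta=1/\rho$.

*The series connection.* Multiply (6) by $y_m^*$ and average. By (8),

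$$\langle(y^{\rm out}-y)y_m^*\rangle=\frac\epsilon\rho\Big(\alpha\langle u\dot y_m^*\rangle-\langle N(u)y_m^*\rangle+o(1)\Big).$$

For a low unit, $\langle N(u)y_m^*\rangle\to0$ by (7), because $c\to\infty$. For a high unit, $\alpha\to0$ and

$$\langle N(u)y_m^*\rangle=\langle y_m^*\,\mathcal I_0h(u)\rangle+o(1)=m^{-2}\langle h(u)\dot y_m^*\rangle+o(1).$$

Now feed a high unit with step $2\epsilon$ into a low unit with step $\epsilon$. By its first limit, (14) applies to both units. For $\|y-y^*\|\le\epsilon^2$ and $m=1,2$, we obtain

$$\langle\psi y_m^*\rangle-\langle(y_m^*)^2\rangle=\epsilon\Big((-1)^m\Big(1-\frac2{m^2}\Big)\vartheta+o(1)\Big)=\epsilon\Big(\frac\vartheta m+o(1)\Big).$$

The error tends to zero as $(\epsilon,\delta)\to0$, uniformly over inputs and solutions. Fixing a small $\epsilon$ gives (13) for some $G>1$ and all small $\delta$. Finally, (9) and (10) give $\epsilon|\dot u|\le2\Delta$ in the low unit, so we can take $\Lambda=2\Delta/(\rho\epsilon)$. ∎

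### Phase shifting

Let $\mathcal K\subset\mathcal C$ be the compact set of $\Lambda$-Lipschitz functions with mean zero. The operator $e^{-\theta\mathcal I_0}$ multiplies the $m$th harmonic by $e^{\mathrm j\theta/m}$. We approximate it with layers of units. The units in a *layer* share one input, and the output of the layer is the average of their outputs.

**Lemma 5.** *For any $\theta,\eta>0$, there is a cascade of layers of high interior units with nonlinearity $f^{\rm b}$ with the following property. For all sufficiently small $\delta$ and all inputs $\psi\in\mathcal K$, every solution has inactive truncations and output within $\eta$ of $e^{-\theta\mathcal I_0}\psi$.*

**Proof.** The parameters $\epsilon,\rho,\Delta$ in this proof are unrelated to those in Lemma 4.

Since $f^{\rm b}$ is not a saturation, $\phi$ has continuity points $\sigma_-<\sigma_+$ with $\phi(\sigma_-)<\phi(\sigma_+)$. Choose $\Delta$ with $[\sigma_--\Delta,\sigma_++\Delta]\subset J$. The function

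$$\bar\phi(\xi)=\frac1{\sigma_+-\sigma_-}\int_{\sigma_-}^{\sigma_+}\phi(\sigma+\xi)\,d\sigma$$

is Lipschitz on $[-\Delta,\Delta]$ and has a derivative $\beta>0$ at zero.

Let $R=1+e^{2\pi\theta}\max_{\mathcal K}\|\psi\|$. Choose $\eta'>0$ with

$$4\pi\theta e^{2\pi\theta}\eta'/\beta<\min(1,\eta/2). \tag{15}$$

Then choose $\rho\le\Delta/(2R)$ so that

$$|\bar\phi(\rho\xi)-\bar\phi(0)-\beta\rho\xi|\le\eta'\rho\qquad\text{for }|\xi|\le R.$$

For a large integer $q$, take $q$ layers of $q$ units each, with step $\epsilon=\theta/(\beta q)$. The offsets in each layer are the midpoints of $q$ equal subintervals of $[\sigma_-,\sigma_+]$.

By compactness, it suffices to verify the conclusion along a subsequence of any sequence of solutions with $\delta\to0$ and convergent inputs. Suppose that the input of one layer converges to a mean-zero $y$ with $\|y\|<R$. By Lemma 3(i), its truncations are eventually inactive and its signals $u$ are bounded independently of $q$. By (7), the functions $N(u)$ are then uniformly bounded and uniformly Lipschitz. Along a subsequence, all the right-hand sides $Y$ therefore converge. By Lemma 3(ii), the outputs converge as well, and

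$$f(u)=\sigma+\rho y-\epsilon\mathcal I_0h(u)+o(1). \tag{16}$$

In particular, $f(u)=\sigma+\rho y+O(1/q)$ eventually. Since $h(u)\in\phi(f(u))$ and $\phi$ is monotone, comparing sums with integrals shows that the layer average of $h(u)$ is $\bar\phi(\rho y)+O(1/q)$, uniformly in time. Averaging (16), the limiting output of the layer is

$$\Big(1-\frac\theta q\mathcal I_0\Big)y+e,\qquad \|e\|\le2\pi\epsilon\Big(\eta'+\frac{C}{\rho q}\Big)\le4\pi\epsilon\eta',$$

provided $q$ is large.

Since $\|\mathcal I_0\|\le2\pi$, the error accumulated over at most $q$ layers is bounded by the left side of (15). All limiting layer inputs thus have norm less than $R$, which justifies the induction over layers. Finally, $(1-\theta\mathcal I_0/q)^q\to e^{-\theta\mathcal I_0}$ in operator norm, so any sufficiently large $q$ works. ∎

### Closing the loop

**Proof of Theorem 2.** Fix $y^*,\epsilon,G,\Lambda$ from Lemma 4. For complex $\omega$ with $|\omega|<1$, the Poisson kernel

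$$\mathcal P_\omega(\varphi)=\frac{1-|\omega|^2}{|e^{\mathrm j\varphi}-\omega|^2}$$

is positive and has mean one. The mean of $\mathcal P_\omega(\varphi)e^{\mathrm j\varphi}$ is $\omega$. For $|\omega_1|,|\omega_2|\le1/G$ and an integer $n_1\ge1$, define

$$T_\omega\psi=\frac1{8\pi^2n_1}\int_0^{4\pi n_1}\!\!\int_0^{2\pi}\mathcal P_{\omega_1}(\theta-\tau)\,\mathcal P_{\omega_2}(\theta/2-2\tau)\,\big(e^{-\theta\mathcal I_0}\psi\big)(\cdot-\tau)\,d\tau\,d\theta. \tag{17}$$

Modulo $2\pi$, the pair $(\theta-\tau,\theta/2-2\tau)$ is the image of $(\theta/2,\tau)$ under an integer matrix with determinant $-3$. It is therefore uniformly distributed on the torus. So the weight in (17) has total mass one, and $T_\omega$ multiplies harmonics $1$ and $2$ by $\omega_1$ and $\omega_2$.

The weight is $4\pi$-periodic in $\theta$. For $m\ge3$, the multiplier of the $m$th harmonic thus has modulus at most

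$$\Big|\frac1{n_1}\sum_{l=0}^{n_1-1}e^{4\pi\mathrm jl/m}\Big|,$$

which is at most one and tends to zero as $n_1\to\infty$. On $\mathcal K$ we have $\sum m^2|\hat\psi(m)|^2\le\Lambda^2$. By Cauchy–Schwarz and dominated convergence, we can fix $n_1$ so that the harmonics $|m|\ge3$ contribute at most $\epsilon^2/3$ to $T_\omega\psi$ in norm, uniformly in $\omega$ and $\psi\in\mathcal K$.

Next, replace (17) by a Riemann sum with nodes $\theta>0$ and $\tau\in(2\pi/n_0)\mathbb Z$. By compactness, a fine grid gives a uniform error of at most $\epsilon^2/3$ and a total weight less than $G$. Replace each of the finitely many operators $e^{-\theta\mathcal I_0}$ by a cascade from Lemma 5 with $\eta=\epsilon^2/3$. Let $y^{\rm fb}$ be the resulting sum divided by $G$. It is a non-negative combination of shifted unit outputs with total weight less than one.

Feed all cascades with the output $\psi$ of the amplifier of Lemma 4, and set

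$$\omega_m=\frac{G\,\hat y^*(m)\,\overline{\hat\psi(m)}}{\max\big(|\hat\psi(m)|,\,G^2|\hat y^*(m)|\big)^2},\qquad m=1,2.$$

These numbers depend continuously on $\psi$ and have modulus at most $1/G$. Feed the amplifier with

$$y=y^*+[y^{\rm fb}-y^*]_{\epsilon^2}. \tag{18}$$

Now fix any $\delta$ small enough for Lemma 4 and for all the cascades. Each right-hand side $Y$ in (9) is a bounded continuous function of the collection of all signals $u\in\mathcal C$. Given $Y$, the equation $\epsilon\alpha\dot u+F(u)=Y$ has exactly one periodic solution. Indeed, $F$ is Lipschitz with slopes bounded away from zero, so the period map is a contraction. This solution depends continuously on $Y$, and (10) bounds both it and its derivative. Schauder's fixed-point theorem therefore gives a simultaneous solution of all the truncated equations.

At this solution, (18) ensures that Lemma 4 applies. Thus $\psi\in\mathcal K$, and (13) gives $\omega_m\hat\psi(m)/G=\hat y^*(m)$ for $m=1,2$. Lemma 5 now applies too. Adding the three errors gives $\|y^{\rm fb}-y^*\|\le\epsilon^2$. All truncations in (9) and (18) are therefore inactive.

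Freeze $\omega_1,\omega_2$ and any offsets (12) at their values in this solution. The result is a circuit, because every cycle passes through the first amplifier unit, whose total input weight is less than one. Its solution is nonconstant by (13). Lemma 2 completes the proof. ∎

## 7 Proof of the Classification

The linear case follows from the passivity argument used in [3].

**Lemma 6.** *Under Assumption 2, the loop with $f_i(u)=d_iu$, $0\le d_i\le1$, is Hurwitz.*

**Proof.** Consider an eigenvector whose eigenvalue satisfies $\operatorname{Re}\lambda\ge0$. With $k_i'=k_i(1-d_i)$, equations (1) and (3) give

$$Z_iu_i+(PBv)_i=0,\qquad Z_i=\lambda+k_i'+(a_i-c_i)\frac{\lambda+k_i'}{\lambda+c_i}.$$

Here $\operatorname{Re}Z_i\ge0$. Multiplying by $Q_{ii}\bar v_i=Q_{ii}d_i\bar u_i$ and summing gives $\operatorname{Re}(\bar v^\top QPBv)\le0$, so $v=0$. By (1) and (4), the eigenvector is zero, a contradiction. ∎

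Now let all $f_i$ be saturations. Constant shifts of $x,z,u,w$ reduce Definition 1 to $u^*=0$, so that each $f_i$ is the projection onto an interval. We will not use $f_i(0)=0$.

Fix an agent and set

$$\zeta=-r_iz_i,\qquad b=p_iB_{ii},\qquad y=\frac{\sum_{l\ne i}|B_{il}|v_l-w_i}{B_{ii}}.$$

Dropping the index and writing $h=h(u)$, its equations become

$$\dot\zeta=c(u-\zeta)-kh,\qquad \dot u=(a-c)(\zeta-u)-kh+b(y-v). \tag{19}$$

At the equilibrium,

$$\zeta^0=u^0-\frac kch^0,\qquad \frac{ak}ch^0=b(y^0-v^0),\qquad v^0=f(y^0). \tag{20}$$

For large $k$, the signal $v$ can leave the range of $y$. The next lemma shows that, apart from the effect of the initial state, its range is nevertheless no longer than that of $y$. Write $\operatorname{osc}=\sup-\inf$.

**Lemma 7.** *Consider a solution on $[0,T]$ that starts at distance $e_0$ from the equilibrium. Alternatively, consider a bounded solution on $\mathbb R$ and put $e_0=0$. On the respective time interval, every agent satisfies*

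$$\operatorname{osc}v\le\operatorname{osc}y+Ce_0,$$

*where $C$ is independent of $T$ and of the solution.*

**Proof.** Let $y_+=\sup y$ and $y_-=\inf y$. Statements about initial values below concern only the interval $[0,T]$. By (20), $v(0)\le f(y_+)+Ce_0$.

*Case $k\le c$.* Let $U=\sup u$. The function $u-(k/c)h(u)$ is non-decreasing, so (19) and (20) give

$$\sup\zeta\le U-\frac kch(U)+Ce_0.$$

Unless $U$ is attained at the initial time, there are times along which $u\to U$ and $\liminf\dot u\ge0$. In that case (19) yields

$$f(U)+\frac{ak}{bc}h(U)\le y_++Ce_0.$$

The projection $f$ maps the left side to $f(U)$. In either case, $\sup v\le f(y_+)+Ce_0$. The symmetric lower bound proves the claim.

*Case $k>c$.* Write $\zeta=\xi+\eta_--\eta_+$, where

$$\dot\xi=c(v-\xi),\qquad \dot\eta_\pm=-c\eta_\pm+(k-c)h^\pm.$$

On $[0,T]$, take $\xi(0)=v(0)$ and $\eta_\pm(0)=(v(0)-\zeta(0))^\pm$. On $\mathbb R$, take the bounded solutions. Then $\eta_\pm\ge0$ and $\inf v\le\xi\le\sup v$. Define

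$$m_\pm=\eta_\pm+h^\pm,\qquad \mu_\pm=\frac{a-c}b\sup m_\pm,\qquad Y_+=y_++\mu_-,\qquad Y_-=y_--\mu_+.$$

Where $h>0$, we have $v=\ell_+$ and $\dot h=\dot u$, so

$$\dot m_+=-am_++(a-c)(\xi-\ell_++\eta_-)+b(y-\ell_+)\le-am_++b(Y_+-\ell_+).$$

Almost everywhere else, $\dot m_+=-cm_+$. By (20), $m_+(0)\le(b/a)(y_+-\ell_+)^++Ce_0$. It follows that

$$\sup m_+\le\frac ba(Y_+-\ell_+)^++Ce_0.$$

On $\mathbb R$, this holds because a larger value would force unbounded growth backward in time. Using $a-c<a$ and symmetry, we get

$$\mu_+\le(Y_+-\ell_+)^++Ce_0,\qquad \mu_-\le(\ell_--Y_-)^++Ce_0. \tag{21}$$

Next let $V=\sup v$. Wherever $u\ge\ell_-$, equation (19) gives

$$\dot u\le(a-c)(V-v)+b(Y_+-v).$$

Suppose that $V>f(Y_+)$. Then $V>\max(Y_+,\ell_-)$, so $\dot u$ is bounded above by a negative constant whenever $v$ is close to $V$. Backward from such a time, $u$ increases at a uniform rate. This is impossible on $\mathbb R$, and on $[0,T]$ it forces $V=v(0)$. Thus $V\le f(Y_+)+Ce_0$ in all cases. By symmetry,

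$$\operatorname{osc}v\le f(Y_+)-f(Y_-)+Ce_0.$$

If $f(Y_+)=f(Y_-)$, we are done. Otherwise $Y_+>\ell_-$ and $Y_-<\ell_+$, and (21) gives

$$f(Y_+)-f(Y_-)=Y_+-Y_--(Y_+-\ell_+)^+-(\ell_--Y_-)^+\le y_+-y_-+Ce_0.\qquad∎$$

**Proof of Theorem 3.** Statement 1 implies statement 2. If statement 3 fails, then $\mathcal F$ contains a function that is not linear and a function that is not a saturation. Theorem 2 then shows that statement 2 fails.

It remains to deduce statement 1 from statement 3. Lemma 6 covers linear functions. For saturations, let $\Omega_i=\operatorname{osc}v_i$. Lemma 7 and the definition of $y$ give $B\Omega\le Ce_0\mathbf 1$ componentwise. Since $B^{-1}\ge0$,

$$\Omega\le Ce_0\mathbf 1. \tag{22}$$

Applying (22) on every interval $[0,T]$ shows that $v$ stays within $Ce_0$ of $v^0$. By (1) and (4), the state stays within $Ce_0$ of the equilibrium. This proves Lyapunov stability and boundedness.

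Every point in the $\omega$-limit set of a solution lies on a solution that is bounded on $\mathbb R$. For that solution (22) holds with $e_0=0$, so $v$ is constant. By (1) and (4), the state is constant too. Proposition 2 identifies it with the equilibrium, which is therefore globally attractive. ∎

## 8 Conclusions

For M-matrix networks with constant disturbances and $r_i<a_ip_i$, the anti-windup gains can be left unrestricted in every network exactly when the input nonlinearities are all linear or all unit-slope saturations. Any other set of admissible nonlinearities admits an oscillating network that mixes two individually stabilizing tunings. Agreement on a single rate $\kappa$, as in Assumption 3, restores stability for the whole class.

The oscillating networks are strongly coupled and nonsymmetric, and we have made no attempt to keep them small. The least number of agents needed for an oscillation remains open, as does the question of whether a symmetric $B$ can produce one.

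## Appendix

**Proof of Lemma 1.** The curve $\{(f(u),u-f(u)):u\in\mathbb R\}$ is a maximal monotone graph through the origin. It is therefore the subdifferential of a closed convex function $\Phi$ with $\Phi(0)=0$ [11, Section 24]. Both $\Phi$ and its conjugate $\Phi^*$ are non-negative and vanish at zero.

Put

$$\xi=\frac\kappa{\lambda+\kappa}v,\qquad \eta=\frac\sigma{\lambda+\sigma}h,\qquad \chi=\frac\kappa{\lambda+\kappa}\Phi(v).$$

Jensen's inequality gives $\Phi(\xi)\le\chi$. Hence $\kappa(v-\xi)h\ge\kappa(\Phi(v)-\Phi(\xi))\ge\dot\chi$. Integrating, and repeating the argument for $\Phi^*$, we get

$$\kappa\int_{-1}^T(v-\xi)h\,dt\ge\Phi(\xi(T))\ge0,\qquad \sigma\int_{-1}^Tv(h-\eta)\,dt\ge\Phi^*(\eta(T))\ge0.$$

Moreover,

$$(\kappa+\sigma)(v-\xi)(h-\eta)=\kappa(v-\xi)h+\sigma v(h-\eta)-\frac d{dt}(\xi\eta).$$

Since $\Phi(\xi)+\Phi^*(\eta)\ge\xi\eta$, the left side has a non-negative integral. Also $vh\ge0$. Thus

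$$\int_{-1}^T(v-\theta_1\xi)(h-\theta_2\eta)\,dt\ge0$$

at the four corners of the square $(\theta_1,\theta_2)\in[0,1]^2$. The integral is affine in each $\theta_l$, so it is non-negative on the whole square. Taking $\theta_1=1-\gamma/\kappa$ and $\theta_2=1-\gamma/\sigma$ gives the first inequality.

Multiply that inequality by $\sigma$ and let $\sigma\to\infty$. Since $\frac\sigma{\lambda+\sigma}(\dot h+\gamma h)\to\dot h+\gamma h$ in $L^2(-1,T)$, the second inequality follows. ∎

**Proof of Lemma 2.** Make $n_0$ copies of each unit, carrying its signals shifted by the multiples of $2\pi/n_0$. The enlarged system has the form $y=My^{\rm out}$ without shifts. Here $M\ge0$ has row sums at most one, and every cycle meets a row with sum less than one. Hence $M$ has spectral radius less than one. By Proposition 1,

$$B=\operatorname{diag}\Big(\frac{\rho_i}{\epsilon_i\alpha_i}\Big)(I-M)\operatorname{diag}\Big(\frac1{\rho_i}\Big)$$

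is an M-matrix.

For each copy, let $x$ be the periodic solution of $\dot x+cx=-\dot u-kh(u)$, and let $z=-(u+x)/c$. Then (2) holds with $p=1$, $r=c$ and $s=k/c$. Up to an additive constant, $x=-u-\mathcal I_c(kh(u)-cu)$. By (6),

$$\dot x_i+ax_i=\frac{f_i(u_i)-\rho_iy_i}{\epsilon_i\alpha_i}+\text{const}=(Bf(u))_i+w_i$$

for a suitable constant $w_i$. This is (1). ∎

**Proof of Lemma 3.** (i) For an interior unit, choose $u_\pm$ with $f(u_-)<\sigma-\Delta$ and $f(u_+)>\sigma+\Delta$. By (8), the same inequalities hold for $F$ when $\epsilon\delta$ is small. Then (10) gives $u_-\le u\le u_+$.

For a boundary unit, $Y\ge\bar f-3\Delta$. The same argument gives $u\ge u_-$ for some $u_-$ with $f(u_-)>\inf f$. If $\langle g\rangle\ge1+\Delta$, then (12) gives $Y\le\bar f-\rho\max y^*<F(\bar u)$ for small $\epsilon\delta$. By (10), $g=0$, a contradiction. Hence $\langle g\rangle<1+\Delta$, which bounds $\langle|u|\rangle$.

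For both kinds of unit, (8) now gives $\|\epsilon N(u)\|\le\Delta/2$ for small $\epsilon$. The truncation is therefore inactive when $\|\rho y\|\le\Delta/2$.

(ii) Given $\eta>0$, choose $L\le2\pi$ such that, eventually, $Y$ varies by at most $\eta$ on intervals of length $L$. Suppose that $F(u(t_0))>Y(t_0)+2\eta$. On $[t_0-L,t_0]$ we then have $\epsilon\alpha\dot u<-\eta$ whenever $u\ge u(t_0)$. Going backward from $t_0$, this inequality persists on the whole interval. Consequently,

$$2\pi\langle|u|\rangle\ge\frac{\eta L^2}{4\epsilon\alpha},$$

which contradicts (i) once $\epsilon\alpha$ is small. The opposite deviation is excluded in the same way, so $F(u)\to Y_0$ uniformly.

For an interior unit, (8) then gives $f(u)\to Y_0$. For a boundary unit, the same holds where $u\le\bar u$. Where $u>\bar u$, we have

$$Y_0\le\bar f=f(u)\le F(u)+2\epsilon\delta|\bar u|,$$

which gives uniform convergence there too. ∎
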